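# Beyond diamonds — exactness and worst-case gap of the Boolean Quadric Polytope block relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the block relaxation of binary quadratically constrained quadratic problems based on the Boolean Quadric Polytope (BQP). Bettiol, Bomze, Létocart, Rinaldi and Traversi proved that it is equivalent to the full BQP relaxation when the blocks are the maximal cliques of a chordal graph and overlap in at most two variables. They conjectured that the restriction on the overlap is unnecessary. We disprove the conjecture: a graph is BQP completable if and only if it is chordal and has no induced $K_5$ minus an edge. Our main result extends their theorem to every overlap. For chordal graphs whose maximal cliques have size at most $\omega$ and overlap in at most $r$ vertices, the worst-case gap between the two relaxations, measured as a dilation about the barycenter, is $\Theta(\min\{\sqrt r,\log\omega\})$. The upper bound does not depend on the number of blocks, and two blocks suffice for the lower bound.

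**Keywords** Binary Quadratic Programs · Boolean Quadric Polytope · Matrix Completion · Chordal Graph · Grothendieck Inequality

**Mathematics Subject Classification** 90C09 · 90C20 · 15A83 · 52B12

## 1 Introduction and literature review

Consider the binary quadratically constrained quadratic problem

$$\min\{x^\top Qx:\ x^\top A_ix\le b_i\ \ \forall i\in\mathcal I,\ \ x\in\{0,1\}^n\},\tag{1}$$

with symmetric matrices $Q$ and $A_i$. Its *BQP relaxation* replaces $xx^\top$ by a point of the Boolean Quadric Polytope $BQP^n=\operatorname{conv}\{xx^\top:x\in\{0,1\}^n\}$ [14]. For sparse data, Bettiol et al. [5] proposed a cheaper *block relaxation*, in which only certain principal submatrices must lie in a Boolean Quadric Polytope. If the blocks are the maximal cliques of a graph $G$ and the two relaxations agree for all data supported on $G$, then $G$ is called *BQP completable*.

The main theorem of [5] says that a chordal graph is BQP completable if any two maximal cliques share at most two vertices. Chordality is shown there to be necessary, and it is conjectured to be sufficient. (These are Propositions 5, 4 and 6 of the preprint version.) Nothing is proved there about the loss caused by larger overlaps.

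We first show that the overlap condition is necessary for every single graph (Theorem 1). We then measure the loss by the factor $\kappa(G)$ by which block-feasible points must be contracted towards the barycenter to become completable. Our main result (Theorem 2) is that the largest value of $\kappa(G)$, over chordal graphs with overlaps at most $r\ge1$ and clique sizes at most $\omega\ge 2$, is

$$\Theta\big(\min\{\sqrt r,\ \log\omega\}\big).$$

Finally, we consider linking the blocks through all moments of degree at most $t$. A gap bounded independently of $r$ on all chordal graphs then requires $t=\Omega(r)$ (Proposition 6).

The closest earlier results on exactness concern gluing. Barahona [4] showed that cut polytopes can be glued along cliques of size at most three, which corresponds to overlap two in our variables. Vorob'ev [16] treated distributions that agree on their full common marginals. Del Pia and Khajavirad [7] showed that multilinear polytopes can be glued when all products of the shared variables are present, and that gluing can otherwise fail. Their work suggests that some failure occurs at overlap three. Theorem 1 rests on the fact that it occurs already in the smallest possible graph.

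On the quantitative side, the positive semidefinite (PSD) completion theorem [9] and the Grothendieck inequality on graphs of Alon et al. [1] together give $\kappa(G)=O(\log\omega)$ for chordal $G$. This part of Theorem 2 is therefore known. The lower bound in [1] concerns the semidefinite (SDP) relaxation of a single clique, where the block relaxation is exact. Grothendieck constants of small clique sums are studied in [12], and approximate PSD completion in [15]. To our knowledge, both the bound in terms of $r$ alone and the matching lower bound are new.

## 2 BQP block relaxation

**Definition 1** A *block structure* is a family $\mathcal B$ of subsets of $\{1,\dots,n\}$ that covers this set and in which no member contains another. Its *sparsity graph* $G$ joins two indices if they lie in a common block. Its *overlap* is the largest size of the intersection of two distinct blocks, and is $0$ if there is only one block.

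A *partial matrix* on $G$ is a symmetric matrix specified on the diagonal and on the edges of $G$. We write $M_{ST}$ for submatrices and put $M_S=M_{SS}$. Let $BQP(G)$ be the set of partial matrices that have a completion in $BQP^n$, and let

$$\mathcal L(\mathcal B)=\{Y:\ Y_B\in BQP^{|B|}\ \ \forall B\in\mathcal B\}\supseteq BQP(G).$$

When the blocks are the maximal cliques of $G$, we write $\mathcal L(G)$ and speak of the overlap of $G$. For data supported on the blocks, the two relaxations are

$$z_{\rm BQP}=\min\{\langle Q,Y\rangle:\langle A_i,Y\rangle\le b_i\ \forall i,\ Y\in BQP(G)\},\tag{2}$$

$$z_{\rm block}=\min\{\langle Q,Y\rangle:\langle A_i,Y\rangle\le b_i\ \forall i,\ Y\in\mathcal L(\mathcal B)\}.\tag{3}$$

Thus $G$ is BQP completable if and only if $\mathcal L(G)=BQP(G)$. The barycenter $\bar X$ of the vertices of $BQP^n$ has entries $1/2$ on the diagonal and $1/4$ elsewhere.

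**Definition 2** The *gap* $\kappa(G)$ is the least $\kappa\ge1$ such that $\bar X+(Y-\bar X)/\kappa\in BQP(G)$ for all $Y\in\mathcal L(G)$.

### 2.1 Sign variables

Let $H$ be obtained from $G$ by adding a vertex $0$ adjacent to all others. Put $s_0=1$ and $s_i=2x_i-1$. This substitution induces the standard affine bijection [8] from $BQP(G)$ onto

$$CUT(H)=\operatorname{conv}\{(s_us_v)_{uv\in E(H)}:\ s\in\{\pm1\}^{V(H)}\}.$$

It sends $\bar X$ to the origin. The origin is an interior point: taking $s_v=\pm s_u$, with the signs otherwise independent and uniform, gives plus or minus the unit vector of the edge $uv$.

Define $\gamma_H(M)=\min\{t\ge0:M\in t\,CUT(H)\}$. For a clique $C$, let $\gamma_C$ be the same function for the complete graph on $C$. These functions are subadditive and positively homogeneous. When they are applied to a matrix, only the entries on the relevant edges count. In particular, *the diagonal is ignored*.

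Every point of $[-1,1]^{V(H)}$ is the mean of a vector of independent signs. Hence every finitely supported random vector $\xi$ satisfies

$$\gamma_H(\mathbb E\,\xi\xi^\top)\le\mathbb E\|\xi\|_\infty^2,\tag{4}$$

and likewise for $\gamma_C$. Call $R$ *locally feasible* if $\gamma_C(R)\le1$ for every maximal clique $C$ of $H$. These points form the image of $\mathcal L(G)$. Consequently,

$$\kappa(G)=\max_{R\text{ locally feasible}}\gamma_H(R),\qquad \gamma_H(M)\le\kappa(G)\max_C\gamma_C(M)\quad\forall M.\tag{5}$$

Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.2 The gap and the dual bounds

**Proposition 1** *Let the blocks be the maximal cliques of $G$, and let $\bar z=\langle Q,\bar X\rangle$. If $\bar X$ satisfies the constraints, in particular if $\mathcal I=\emptyset$, then*

$$\bar z-z_{\rm block}\le\kappa(G)\,(\bar z-z_{\rm BQP}).$$

*For some unconstrained problem the two sides are equal and positive.*

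*Proof* If $Y$ is optimal for (3), then $\bar X+(Y-\bar X)/\kappa(G)$ is feasible for (2). This gives the inequality. Since $\bar X$ is an interior point, each facet inequality of $BQP(G)$ can be written as $\langle Q,\bar X-Y\rangle\le1$. The gap is the largest value that one of these left-hand sides takes on $\mathcal L(G)$, and the corresponding $Q$ gives equality. □

## 3 Exactness of the block relaxation — role of the diamond

We read a point of $BQP^n$ as $\mathbb E\,xx^\top$ for a random binary vector $x$.

### 3.1 Two overlapping blocks

The diamond is $K_4-e$. The next graph in the sequence already refutes the conjecture.

**Proposition 2** *The chordal graph $K_5-e$ is not BQP completable.*

*Proof* Let the blocks be $\{1,2,3,4\}$ and $\{1,2,3,5\}$. In the first, take $(x_1,x_2,x_3)$ uniform on $\{000,110,101,011\}$ and let $x_4$ be the indicator of $000$. In the second, take it uniform on $\{111,100,010,001\}$ and let $x_5$ be the indicator of $111$. The moments agree on the overlap and give

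$$Y=\frac14\begin{pmatrix}2&1&1&0&1\\1&2&1&0&1\\1&1&2&0&1\\0&0&0&1&?\\1&1&1&?&1\end{pmatrix}\in\mathcal L(K_5-e).$$

With $a=x_1+x_2+x_3$, consider the objective

$$x_1x_2+x_1x_3+x_2x_3-a+x_4(a-1)+x_5(2-a).$$

For $a=0,1,2,3$ it equals $2x_5-x_4$, $x_5-1$, $x_4-1$ and $2x_4-x_5$, respectively. Its binary minimum is thus $-1$, while its linearization has value $-5/4$ at $Y$. □

### 3.2 Multiple-block case and BQP completion

**Theorem 1** *A block structure satisfies $\mathcal L(\mathcal B)=BQP(G)$ if and only if its blocks are the maximal cliques of $G$, the graph $G$ is chordal, and the overlap is at most two. In particular, a graph is BQP completable if and only if it is chordal and has no induced $K_5-e$.*

*Proof* Sufficiency and the necessity of chordality are due to [5]. We include short arguments for both.

The maximal cliques of a chordal graph have a *running intersection order* $B_1,\dots,B_J$ [6]: for $j>1$, the set $B_j\cap(B_1\cup\dots\cup B_{j-1})$ lies in a single earlier clique. Given $Y\in\mathcal L(G)$, choose a representing distribution on each clique. The law of at most two binary variables is determined by their first and second moments, so these distributions agree on the overlaps. Sample the new variables of each $B_j$ from their conditional law given its old variables. This produces a completion.

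For necessity, it suffices to find a noncompletable partial matrix on an induced subgraph that is feasible on the trace of every block. Such a matrix can then be extended by zeros.

Suppose that a clique $C$ lies in no block, so that $|C|\ge3$. Take $Y_C=I/(|C|-1)$. Every proper principal submatrix lies in the corresponding Boolean Quadric Polytope. A distribution representing $Y_C$ would have at most one nonzero coordinate almost surely, which contradicts $\operatorname{tr}Y_C>1$. So every clique lies in a block, and the blocks are the maximal cliques.

On a chordless cycle of length at least four, put $0$ on one edge and $1/2$ on the other edges and on the diagonal. Each edge is feasible. The edges of value $1/2$ force all variables to be equal almost surely, which contradicts the edge of value $0$.

Finally, the union of two distinct maximal cliques contains two nonadjacent vertices. If the cliques share three vertices, we obtain an induced $K_5-e$, and Proposition 2 applies. Conversely, an induced $K_5-e$ yields two distinct maximal cliques that share three vertices. □

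## 4 Comparison to the original BQP relaxation — role of the overlap

### 4.1 Two overlapping blocks

We build blocks from which any completion yields a random vector of small $\ell_1$-norm. The overlap will force the vectors of the two blocks to be nearly rotations of each other. We use the following form of Kashin's theorem [10] (see also [2, Lecture 4]). There is an absolute constant $K$ such that, for every $d$, some orthogonal $d\times d$ matrix $U$ satisfies

$$\sqrt d\,\|z\|\le K\big(\|z\|_1+\|Uz\|_1\big)\qquad\forall z\in\mathbb R^d.\tag{6}$$

As in the lower bound of [1], we replicate vertices to suppress the effect of the diagonal.

Let $\mu$ be a probability distribution on a $d$-element set $P$, and put $\langle f,g\rangle_\mu=\sum_p\mu_pf_pg_p$. A *labelled block* is a finite set $B$ containing a copy $N$ of $\{\pm1\}^P\times\{1,\dots,2^d\}$, with labels $\ell_a\in[-1,1]^P$ for $a\in B$, such that $\ell_{(f,l)}=f$ on $N$.

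**Lemma 1** *Let $0<c\le1$, and let $y$ be a random sign vector on a labelled block with $\mathbb E\,y_ay_b=c\langle\ell_a,\ell_b\rangle_\mu$ for $a\ne b$. Put $w=4^{-d}\sum_{(f,l)\in N}y_{(f,l)}f\in\mathbb R^P$. Then:*

*(a) $\mathbb E\|w\|^2\ge c$;*

*(b) $\mathbb E\|w\|_1^2\le4$;*

*(c) if $\bar y$ is the average of $y$ over $q$ vertices of $B\setminus N$ that all have label $g$, then $\mathbb E(\bar y-g^\top w)^2\le1/q+d\,4^{-d}$.*

*Proof* For $\alpha\in\mathbb R^B$ write $\ell(\alpha)=\sum_a\alpha_a\ell_a$. Then

$$\mathbb E(\alpha^\top y)^2=c\|\ell(\alpha)\|_\mu^2+\sum_a\alpha_a^2\big(1-c\|\ell_a\|_\mu^2\big),\tag{7}$$

and the last sum lies between $0$ and $\|\alpha\|^2$. For $g\in\mathbb R^P$ we have $g^\top w=(\alpha^g)^\top y$, where $\alpha^g$ is supported on $N$ and $\alpha^g_{(f,l)}=4^{-d}g^\top f$. Moreover, $\ell(\alpha^g)=g$ and $\|\alpha^g\|^2=4^{-d}\|g\|^2$.

Taking coordinate vectors for $g$ gives $\mathbb E\,w_p^2\ge c\mu_p$, and (a) follows. In (c), the coefficient vector $\alpha$ of $\bar y-g^\top w$ has $\ell(\alpha)=0$ and $\|\alpha\|^2=1/q+4^{-d}\|g\|^2$. So (7) gives the claim.

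For (b), let $\bar y_f$ be the average of $y$ over the $2^d$ vertices $(f,l)$. The coefficient vector $\alpha$ of $\bar y_f-f^\top w$ has $\ell(\alpha)=0$ and $\|\alpha\|^2=2^{-d}-d\,4^{-d}$. Hence $\Delta^2=\sum_f(\bar y_f-f^\top w)^2$ has expectation at most $1$. Since $\|w\|_1=\max_ff^\top w\le1+|\Delta|$, we obtain (b). □

The labels on the overlap must be bounded in two coordinate systems at once. The next lemma provides them. It is an elementary relative of the theorem of Ball and Prodromou on sections of the cube [3].

**Lemma 2** *For every orthogonal $U$ there is an orthogonal basis $g_1,\dots,g_d$ of $\mathbb R^d$ with $\|g_i\|_\infty\le1$, $\|Ug_i\|_\infty\le1$ and $\|g_i\|^2\ge i/2$.*

*Proof* For $i=d,\dots,1$, let $g_i$ be a vertex of the $i$-dimensional polytope

$$\{g\perp g_{i+1},\dots,g_d:\ \|g\|_\infty\le1,\ \|Ug\|_\infty\le1\}.$$

At least $i$ coordinates of $(g_i,Ug_i)$ equal $\pm1$, so $2\|g_i\|^2\ge i$. □

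**Proposition 3** *For every integer $d\ge1$ there is a chordal graph $G$ with exactly two maximal cliques, each of size at most $2\cdot4^d$, with overlap at most $3d^2$ and with $\kappa(G)\ge d/(100K^2)$.*

*Proof* Take $U$ from (6) and $g_1,\dots,g_d$ from Lemma 2. Let $\mu$ be uniform on $P=\{1,\dots,d\}$. The overlap $S$ consists of $d$ groups, the $i$-th of size $q_i=\lceil d^{3/2}/\sqrt i\,\rceil$. Thus $|S|\le2d^2+d\le3d^2\le4^d$. The blocks are $B_j=S\cup N_j$, $j=1,2$, with disjoint copies $N_1,N_2$ of $N$. The vertices of group $i$ have label $g_i$ in $B_1$ and label $Ug_i$ in $B_2$.

In each block, draw $p$ from $\mu$ and an independent uniform sign $\tau$. Then draw conditionally independent signs $s_a$ with means $\tau\ell_a(p)$. This gives $\mathbb E\,s_a=0$ and $\mathbb E\,s_as_b=\langle\ell_a,\ell_b\rangle_\mu$ for $a\ne b$. Since $U$ is orthogonal, these moments agree on $S$ and define a locally feasible point.

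Let $c=1/\kappa(G)$. By (5), a single random sign vector $y$ satisfies the hypothesis of Lemma 1 on both blocks. Let $w^1,w^2$ be the resulting vectors. Since $dq_i\le d^3\le4^d$, part (c) shows that the average of $y$ over group $i$ is within mean square distance $2/q_i$ of both $g_i^\top w^1$ and $(Ug_i)^\top w^2$. Hence

$$\mathbb E\|w^1-U^\top w^2\|^2=\sum_{i=1}^d\frac{\mathbb E\big(g_i^\top(w^1-U^\top w^2)\big)^2}{\|g_i\|^2}\le\sum_{i=1}^d\frac{16}{iq_i}\le\frac{32}d .$$

By (6),

$$\sqrt d\,\|w^1\|\le K\big(\|w^1\|_1+\|w^2\|_1+\sqrt d\,\|Uw^1-w^2\|\big).$$

Take root mean squares and use parts (a) and (b). This gives $\sqrt{cd}\le K(2+2+\sqrt{32})\le10K$. □

### 4.2 Multiple-block case and approximate BQP completion

We now show that the loss does not accumulate over many blocks. In this subsection $G$ is chordal with overlap at most $r$. Let $C_1,\dots,C_J$ be the maximal cliques of $H$ in a running intersection order, and put

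$$S_j=C_j\cap(C_1\cup\dots\cup C_{j-1}),\qquad N_j=C_j\setminus S_j .$$

The sets $N_j$ partition $V(H)$, and $|S_j|\le r+1$. Products over the empty index set $S_1$ are zero.

Given a locally feasible $R$, we set $R_{uu}=1$. For each $j$ we choose a random sign vector $\sigma^j$ on $C_j$ with $\mathbb E\,\sigma^j(\sigma^j)^\top=R_{C_j}$. After multiplication by an independent uniform sign, $\sigma^j$ has mean zero.

We begin with a simple explicit bound, useful for small overlaps.

**Proposition 4** $\kappa(G)\le(1+\sqrt{r+1})^2$.

*Proof* Let $k=r+1$, $\beta=1+\sqrt k$ and $\lambda=\beta^2-1$. We construct, clique by clique, a random vector $y$ with entries $\pm\beta$ and $\mathbb E\,y_uy_v=R_{uv}$ on the edges of $H$. The claim then follows from (4) and (5).

At step $j$ write $S=S_j$ and $N=N_j$, and take $\sigma=\sigma^j$ independent of the past. By induction, $\mathbb E\,y_Sy_S^\top=R_S+\lambda I$. Let $\Phi=\varphi(R_S)$, where $\varphi(s)=\big(s+\lambda+\sqrt{\lambda(s+\lambda)}\big)^{-1}$. Then $0\preceq\Phi\preceq I/\lambda$ and $2\Phi-\Phi R_S\Phi=(R_S+\lambda I)^{-1}$. The vector

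$$h=R_{NS}(R_S+\lambda I)^{-1}y_S+\sigma_N-R_{NS}\Phi\sigma_S$$

therefore satisfies $\mathbb E\,hy_S^\top=R_{NS}$ and $\mathbb E\,hh^\top=R_N$. The rows of $R_{NS}$ have norm at most $\sqrt k$, so $\|h\|_\infty\le1+k(\beta+1)/\lambda=\beta$. Choose $y_u\in\{\pm\beta\}$, $u\in N$, conditionally independent with means $h_u$. □

To reach the order $\sqrt r$, we truncate a random vector and absorb the error into the gap itself. This scheme is familiar from proofs of Grothendieck-type inequalities [1]; for truncation see also [13]. Here the cliques can be arbitrarily large, so an entrywise small error is not automatically harmless. The next lemma handles errors that factor through the overlap.

**Lemma 3** *Let $R=\mathbb E\,\sigma\sigma^\top$ for a random sign vector $\sigma$ on $C$. Let $k\ge1$, let $S\subseteq C$ with $|S|\le k$, and let $\Lambda=(R_{CS}\ \ I_{CS})$. If $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le1/k$, then $\gamma_C(R-\Lambda\Gamma\Lambda^\top)\le10k$.*

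*Proof* The vector $\sigma'=\sigma-R_{CS}\sigma_S/k$ satisfies $\|\sigma'\|_\infty\le2$ and

$$\mathbb E\,\sigma'\sigma'^\top=R-R_{CS}DR_{SC},\qquad D=2I/k-R_S/k^2 .$$

Since $0\preceq R_S\preceq kI$, we have $I/k\preceq D\preceq2I/k$. So $\Gamma'=\operatorname{diag}(D,I/k)-\Gamma$ is PSD with trace at most $3$. As $I_{CS}I_{SC}$ is diagonal,

$$R-\Lambda\Gamma\Lambda^\top=\mathbb E\,\sigma'\sigma'^\top+\Lambda\Gamma'\Lambda^\top\quad\text{off the diagonal.}$$

Write $\Gamma'=\mathbb E\,gg^\top$ with $g$ finitely supported. The rows of $\Lambda$ have squared norm at most $2k$, so $\mathbb E\|\Lambda g\|_\infty^2\le6k$. Now (4) gives the bound $4+6k\le10k$. □

We also need Talagrand's inequality in the form of Klein and Rio [11, Theorem 1.1(c)], applied to linear functionals of norm one. Let $W$ be a finite sum of independent centered random vectors, each of norm at most $1$. Put $v=\lambda_{\max}(\operatorname{Cov}W)+2\,\mathbb E\|W\|$. Then, for $x>0$,

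$$\mathbb P\big(\|W\|\ge\mathbb E\|W\|+x\big)\le\exp\Big(-\frac{x^2}{2v+3x}\Big).\tag{8}$$

**Proposition 5** *There is an absolute constant $m_0$ such that $\kappa(G)\le17m$ for every integer $m\ge m_0$ with $m^2\ge r+1$.*

*Proof* Fix a locally feasible $R$ and let $\Sigma=R+mI$. This partial matrix is positive definite on every clique.

*Step 1: a random vector with covariance $\Sigma$.* For each $j$ define a random vector on $C_j$ by

$$Z^j=\frac1{\sqrt m}\sum_{l=1}^m\sigma^{j,l}+\sqrt m\,\varepsilon^j .$$

Here the $\sigma^{j,l}$ are copies of $\sigma^j$, the vector $\varepsilon^j$ is uniform on $\{\pm1\}^{C_j}$, and all these vectors are independent. Then $\operatorname{Cov}Z^j=\Sigma_{C_j}$ and $\|Z^j\|_\infty\le2\sqrt m$.

Let $\Pi_j=\Sigma_{C_jS_j}\Sigma_{S_j}^{-1}$. Borrowing the usual rule for conditional simulation of Gaussian vectors, define $\xi$ on $V(H)$ recursively by

$$\xi_{C_j}=\Pi_j\xi_{S_j}+\big(Z^j-\Pi_jZ^j_{S_j}\big).\tag{9}$$

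This leaves the coordinates in $S_j$ unchanged. The two summands are independent and centered. By induction their covariances are $\Pi_j\Sigma_{S_j}\Pi_j^\top$ and $\Sigma_{C_j}-\Pi_j\Sigma_{S_j}\Pi_j^\top$. Hence $\operatorname{Cov}\xi_{C_j}=\Sigma_{C_j}$, and $\mathbb E\,\xi\xi^\top$ agrees with $R$ on the edges of $H$.

Put

$$h_j=\Sigma_{S_j}^{-1}\big(\xi_{S_j}-Z^j_{S_j}\big),\qquad W_j=R_{S_j}^{1/2}h_j .$$

For $u\in N_j$ we have

$$\xi_u=Z^j_u+R_{uS_j}h_j,\qquad|R_{uS_j}h_j|\le\|W_j\|.\tag{10}$$

The inequality is Cauchy–Schwarz for the PSD matrix $R_{C_j}$. Moreover, $\operatorname{Cov}h_j=2\Sigma_{S_j}^{-1}$ and $\operatorname{Cov}W_j=2R_{S_j}\Sigma_{S_j}^{-1}$. Since $\Sigma_{S_j}\succeq mI$ and $\operatorname{tr}R_{S_j}=|S_j|\le m^2$,

$$\operatorname{Cov}W_j\preceq2I,\qquad\mathbb E\|W_j\|^2\le2m,\qquad\mathbb E\|h_j\|^2\le2m.\tag{11}$$

*Step 2: concentration, uniformly in $j$.* For a clique $A$ define the seminorm $|\cdot|_A$ by

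$$|x|_A^2=x_A^\top\Sigma_A^{-1}x_A=\max_{a\in\mathbb R^A}\big(2a^\top x_A-a^\top\Sigma_Aa\big).$$

It is monotone in $A$. It also satisfies $|x|_A\le\|x_A\|/\sqrt m$ and $|\Pi_jx_{S_j}|_{C_j}=|x|_{S_j}$.

Split each $Z^i$ into independent centered *atoms*: the $m$ vectors $\sigma^{i,l}/\sqrt m$, and the $|C_i|$ vectors obtained by keeping one coordinate of $\sqrt m\,\varepsilon^i$. Every atom $z$ of $Z^i$ has $|z|_A\le1$ whenever $A\subseteq C_i$ and $|A|\le m^2$.

Let $\xi^z$ be the result of (9) when all atoms other than $z$ are set to zero. By linearity, $\xi=\sum_z\xi^z$. We claim that

$$|\xi^z|_A\le2\qquad\text{whenever }A\subseteq C_j,\ |A|\le m^2.\tag{12}$$

Let $z$ be an atom of $Z^i$ and use induction on $j$. For $j<i$, the vector $\xi^z$ vanishes on $C_j$. For $j=i$,

$$|\xi^z|_A\le|z|_A+|\Pi_iz_{S_i}|_{C_i}=|z|_A+|z|_{S_i}\le2 .$$

For $j>i$ we have $|\xi^z|_A\le|\xi^z|_{C_j}=|\xi^z|_{S_j}\le2$, because $S_j$ lies in an earlier clique and $|S_j|\le m^2$. This proves (12).

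Thus $\xi_{S_j}-Z^j_{S_j}$ is a sum of independent centered vectors, each with $|\cdot|_{S_j}\le2$. As $R_{S_j}\preceq\Sigma_{S_j}$ and $I\preceq\Sigma_{S_j}$, both $W_j$ and $h_j$ are sums of independent centered vectors of norm at most $2$.

Apply (8) to $W_j/2$ with $x=\sqrt m/4$. By (11), $\mathbb E\|W_j/2\|+x<\sqrt m$ and $v\le\frac12+\sqrt{2m}$, so $2v+3x\le5\sqrt m$. The event $F_j=\{\|W_j\|>2\sqrt m\}$ therefore has probability at most $\exp(-\sqrt m/80)$.

Independent centered vectors $\zeta_l$ satisfy

$$\mathbb E\Big\|\sum_l\zeta_l\Big\|^4\le\sum_l\mathbb E\|\zeta_l\|^4+3\Big(\sum_l\mathbb E\|\zeta_l\|^2\Big)^2 .$$

Hence $\mathbb E\|h_j\|^4\le8m+12m^2\le25m^2$, and Cauchy–Schwarz gives

$$\mathbb E\big[\mathbf 1_{F_j}\|h_j\|^2\big]\le\delta:=5m\exp(-\sqrt m/160).\tag{13}$$

*Step 3: truncation.* For $u\in N_j$ set $\rho_u=\mathbf 1_{F_j}R_{uS_j}h_j$, and let $\xi'=\xi-\rho$. By (10), $\|\xi'\|_\infty\le4\sqrt m$ always. By (13), $\mathbb E\rho_u^2\le m^2\delta$ for every vertex $u$.

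Fix $j$, write $C=C_j$ and $S=S_j$, and let $\Lambda$ be as in Lemma 3. Checking the rows in $N_j$ and in $S$ separately gives

$$\rho_C=\Lambda\eta,\qquad\eta=\begin{pmatrix}\mathbf 1_{F_j}h_j\\ \rho_S-\mathbf 1_{F_j}R_Sh_j\end{pmatrix}.$$

Since $|S|\le m^2$ and $0\preceq R_S\preceq m^2I$, we have $\mathbb E\|\eta\|^2\le\delta+2m^4\delta+2m^4\delta\le5m^4\delta$.

Let $T=m^3$. Choose $m_0\ge782$ so that $5(T+1)^2m^4\delta\le m^{-2}$ for all $m\ge m_0$. This is possible because $\delta$ decays faster than every power of $m$. Then

$$(T+1)^2\,\mathbb E\|\eta\|^2\le m^{-2}.\tag{14}$$

*Step 4: absorbing the error.* Expanding the products shows that, on the edges of $H$,

$$(T+2)R=T\,\mathbb E\,\xi'\xi'^\top+M,\tag{15}$$

where

$$M=\mathbb E(\xi+T\rho)(\xi+T\rho)^\top+\big(R-T(T+1)\,\mathbb E\,\rho\rho^\top\big).$$

We bound $\gamma_C(M)$ for $C=C_j$. We have $\xi+T\rho=\xi'+(T+1)\rho$ and $\|\rho_C\|_\infty^2\le2m^2\|\eta\|^2$. By (4) and (14), the first term of $M$ contributes at most $32m+4$. For the second term, apply Lemma 3 with $k=m^2$ and $\Gamma=T(T+1)\,\mathbb E\,\eta\eta^\top$, which is allowed by (14). It contributes at most $10m^2$. Hence $\gamma_C(M)\le46m^2$ for every maximal clique $C$.

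Now (4), (5) and (15) give

$$(T+2)\,\gamma_H(R)\le16mT+46m^2\kappa(G).$$

The gap is finite, so we may choose $R$ with $\gamma_H(R)=\kappa(G)$. We obtain $\kappa(G)\le16m/(1-46/m)\le17m$. □

**Theorem 2** *There are absolute constants $c_1,c_2>0$ such that the following holds for all integers $r\ge1$ and $\omega\ge2$. Every chordal graph $G$ with overlap at most $r$ and cliques of size at most $\omega$ satisfies*

$$\kappa(G)\le c_2\min\{\sqrt r,\log\omega\}.$$

*Some such graph, with exactly two maximal cliques, satisfies*

$$\kappa(G)\ge c_1\min\{\sqrt r,\log\omega\}.$$

*Proof* Proposition 5 with $m=\max\{m_0,\lceil\sqrt{r+1}\rceil\}$ gives $\kappa(G)=O(\sqrt r)$.

A locally feasible $R$, with unit diagonal, is PSD on every clique of the chordal graph $H$. By [9] it has a PSD completion. By [1], every PSD matrix $M$ with unit diagonal satisfies $\gamma_H(M)=O(\log\chi(H))$, where $\chi$ is the chromatic number. Chordal graphs are perfect, so $\chi(H)\le\omega+1$. Hence $\kappa(G)=O(\log\omega)$.

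For the lower bound, if $r\ge3$ and $\omega\ge8$, apply Proposition 3 with

$$d=\min\big\{\lfloor\sqrt{r/3}\rfloor,\ \lfloor\log_4(\omega/2)\rfloor\big\}.$$

Otherwise $\min\{\sqrt r,\log\omega\}$ is bounded by an absolute constant, and the path on three vertices suffices. □

*Remark 1* The graphs of Proposition 3 have $n\le3\cdot4^d$ vertices, so their gap is $\Omega(\log n)$. In the same normalization, the standard SDP relaxation of an unconstrained problem has gap $O(\log n)$ [1, 13]. In the worst case, a single split into two blocks thus costs as much, up to a constant factor, as the worst case of the SDP relaxation.

*Remark 2* Chordality cannot be dropped. The graph $K_{q,q}$, $q\ge2$, has overlap $1$ and cliques of size $2$. For $q$ a power of two, put a Hadamard matrix on its edges and set $R_{0u}=0$. This point is locally feasible. Summing over the edges, $\sum R_{uv}^2=q^2$, whereas $\sum R_{uv}s_us_v\le q^{3/2}$ for all signs. Hence $\kappa(K_{q,q})\ge\sqrt q$.

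### 4.3 Linking the blocks through higher moments

A natural repair is to add linking constraints to the master problem of [5]. For $t\ge2$, let $\mathcal L_t(G)$ consist of the partial matrices represented by distributions on the maximal cliques that agree on every set of at most $t$ shared variables. Define $\kappa_t(G)$ as in Definition 2, with $\mathcal L_t(G)$ in place of $\mathcal L(G)$. Then $\kappa_2=\kappa$. For chordal $G$ with overlap at most $t$, the sampling argument of Theorem 1 gives $\kappa_t(G)=1$; this is Vorob'ev's gluing principle [16].

**Proposition 6** *For all integers $2\le t\le r$ there is a chordal graph $G$ with overlap $r$ and $2^r$ maximal cliques such that*

$$\kappa_t(G)\ge\frac16\sqrt{\frac r{t\ln(er/t)}}.$$

*Proof* By Carathéodory's theorem, some distribution $\mu$ on $\{\pm1\}^r$ has the same moments up to degree $t$ as the uniform distribution, and has a support $P$ with

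$$|P|\le\sum_{i=0}^t\binom ri\le(er/t)^t .$$

Let $S=\{1,\dots,r\}$. For each $a\in\{\pm1\}^r$ form a labelled block $S\cup N_a$ over $(P,\mu)$, where the copies $N_a$ are disjoint and $i\in S$ has label $(a_ip_i)_{p\in P}$. The resulting graph is chordal. In each block, draw $p$ from $\mu$ and set $s_u=\ell_u(p)$. Any $t$ variables of $S$ are then uniform, so we obtain a point of $\mathcal L_t(G)$.

Let $c=1/\kappa_t(G)$. A single random sign vector $y$ satisfies the hypothesis of Lemma 1 on all blocks. Let $w^a$ be the vector belonging to block $a$. Its definition gives $\mathbb E\,y_iw^a_p=c\mu_pa_ip_i$, and so

$$cr=\mathbb E\sum_{p\in P}w^a_p\sum_{i\in S}a_ip_iy_i .$$

By Cauchy–Schwarz and Lemma 1(b), $(cr)^2\le4\,\mathbb E\max_{p\in P}\big(\sum_ia_ip_iy_i\big)^2$. Averaging over $a$ turns $(a_iy_i)_{i\in S}$ into a uniform sign vector $\varepsilon$. Comparison with Gaussian moments gives $\mathbb E\exp\big((p^\top\varepsilon)^2/(4r)\big)\le\sqrt2$. By Jensen's inequality,

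$$(cr)^2\le4\,\mathbb E\max_{p\in P}(p^\top\varepsilon)^2\le16r\ln\big(\sqrt2\,|P|\big)\le32\,rt\ln(er/t).$$

This proves the claim. □

## 5 Conclusions

The sufficient condition of Bettiol et al. describes all block structures for which the block relaxation is equivalent to the BQP relaxation for all data. For the maximal cliques of an arbitrary chordal graph, the gap is $O(\min\{\sqrt r,\log\omega\})$, whatever the number of blocks, and two blocks attain this order. Without a bound on the clique sizes, linking constraints of degree $o(r)$ cannot make the worst-case gap bounded.

These are worst-case statements, and they do not conflict with the equal bounds observed on the test instances of [5]. Our constants are not optimized. In particular, $m_0$ is very large, so Proposition 4 is the better bound for small overlaps. The exact worst-case gap for overlap three, and the precise order of the worst-case $\kappa_t$ for general $t$, remain open.
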